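# Error Bounds and Computational Limits for the Transport-based Partition Distance between Fuzzy Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we study how accurately the transport-based partition distance of Campagner, Ciucci and Denœux can be approximated for two fuzzy clusterings of $n$ objects into $k$ clusters. These authors proposed a polynomial-time bound, based on an assignment problem, and left open both its error and the complexity of the exact distance. We show that the worst-case additive error of their bound is $\Theta(\min\{1,\sqrt{k\ln(eD)/n}\})$ on pairs whose overlap number is at most $D$. This number lies between $1$ and $k$, and is at most the number of clusters available to an object. We then prove that, for an absolute constant $c>0$, approximating the distance within $c\sqrt{k/n}$ is NP-hard along any efficiently computable regime $2k\le n\le k^{O(1)}$, even with overlap number at most $2$. Hence, in these regimes and unless P = NP, no polynomial-time algorithm improves the worst-case error of the bound by more than a constant factor when $D\ge2$ is fixed, or by more than a factor $O(\sqrt{\ln k})$ in general.

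*Key words:* Fuzzy clustering, Partition distance, Optimal transport, Approximation error, Hardness of approximation

## 1. Introduction

External evaluation judges a clustering by comparing it with another one. For hard clusterings, a standard criterion is the *partition distance* [8], which counts the objects that must change cluster for the two partitions to coincide. For soft clusterings the comparison is less immediate, since the assignment of each object is itself uncertain.

Campagner, Ciucci and Denœux [7] addressed this problem by reading a soft clustering as a distribution over hard ones, and by comparing two such distributions through optimal transport. The resulting *transport-based measure* $d^E$ is the value of a linear program of exponential size. For the partition distance, they therefore proposed a *bounding algorithm*, which returns the value $\delta^E$ of a $k\times k$ assignment problem. Two of the problems they left open are whether $d^E$ can be computed in polynomial time for fuzzy clusterings, and how large the error of the bounding algorithm can be.

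In this article, we solve both problems for fuzzy clusterings and the partition distance, and we show that their answers are linked. Our results involve the *overlap number* $\rho\in[1,k]$, which can be read off the table that the algorithm already computes (see Section 2.2).

First, we determine the error (see Section 3). For any two fuzzy clusterings,
$$0\le \delta^E-d^E\le \frac{4\sqrt{kn\ln(e\rho)}}{n-1}.$$
Together with the trivial bound $n/(n-1)$, this is sharp up to an absolute constant, for all $n$ and $k$ and for every upper limit on $\rho$. With no limit on $\rho$, the worst-case error tends to $0$ when $n\gg k\ln k$, and to $1$ when $1\ll n\ll k\ln k$.

Second, we bound what any efficient algorithm can achieve (see Section 4). It is NP-hard to approximate $d^E$ within $c\sqrt{k/n}$ when $2k\le n\le k^{O(1)}$, even if each object has at most three possible clusters in one clustering and two in the other. Thus, in this range and unless P = NP, the bounding algorithm is optimal up to a constant factor on pairs with $\rho\le D$, for each fixed $D\ge 2$. For unrestricted overlap, a factor $O(\sqrt{\ln k})$ remains between the two results. We prove that it cannot be removed by using only the cost matrix of the assignment problem, but we do not decide whether other algorithms can remove it.

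Finally, two examples show that the error need not vanish for rough clusterings, or for the Rand index (see Section 5).

## 2. Background and Related Work

We recall the clustering models in Section 2.1 and the comparison measures in Section 2.2. Earlier results are discussed in Section 2.3.

### 2.1. Clustering

Let $X$ be a set of $n\ge2$ objects and $\Omega$ a set of $k\ge2$ clusters. A *hard clustering* is a map $C:X\to\Omega$. A *fuzzy clustering* is a family $F=\{\mu_x\}_{x\in X}$ of probability distributions on $\Omega$. Following [7], it represents the distribution
$$Pr_F(C)=\prod_{x\in X}\mu_x(C(x)).$$

Throughout, $F_1=\{\mu_x\}$ and $F_2=\{\nu_x\}$ are fuzzy clusterings with cluster sets $\Omega_1$ and $\Omega_2$, both of size $k$. A *coupling* is a pair of random hard clusterings $(C_1,C_2)$ with marginal distributions $Pr_{F_1}$ and $Pr_{F_2}$. The labels of different objects are therefore independent within $C_1$ and within $C_2$, while the dependence between $C_1$ and $C_2$ is arbitrary. We write $z^+=\max\{z,0\}$.

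### 2.2. Clustering Comparison Measures

Given hard clusterings $C_1,C_2$, let $n_{ab}=|\{x:C_1(x)=a,\ C_2(x)=b\}|$. Their *agreement* and their partition distance are
$$A(C_1,C_2)=\max_\tau\sum_{a\in\Omega_1}n_{a\tau(a)},\qquad d_\pi(C_1,C_2)=\frac{n-A(C_1,C_2)}{n-1},$$
where $\tau$ ranges over the bijections $\Omega_1\to\Omega_2$. The function $d_\pi$ satisfies the triangle inequality.

For fuzzy clusterings, the measures $d^E_\alpha$ and $\delta^E_\alpha$ of [7, Eqs (15) and (30)] do not depend on the ambiguity parameter $\alpha$, so we omit it. They are
$$d^E=\min_{\text{couplings}}\mathbb E\,d_\pi(C_1,C_2),\qquad \delta^E=\frac1{2(n-1)}\min_\tau\sum_{a\in\Omega_1}\sum_{x\in X}|\mu_x(a)-\nu_x(\tau(a))|.$$
The second quantity can be computed with $O(nk^2+k^3)$ arithmetic operations.

**Definition 2.1.** *The* overlap matrix *and the* overlap number *of $F_1,F_2$ are*
$$o_{ab}=\sum_{x\in X}\min\{\mu_x(a),\nu_x(b)\},\qquad \rho=\frac1n\sum_{a,b}o_{ab}.$$

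Since $\min\{y,z\}\ge yz$ on $[0,1]$, we have $\rho\ge1$. If every object has at most $D$ non-zero memberships in one of the two clusterings, then $\rho\le D$. In particular, $\rho\le k$ always holds, and $\rho=1$ when one clustering is a hard ground truth.

Let $A^*$ be the maximum of $\mathbb E A(C_1,C_2)$ over all couplings, and let $O^*=\max_\tau\sum_a o_{a\tau(a)}$. Using $|y-z|=y+z-2\min\{y,z\}$, we obtain
$$d^E=\frac{n-A^*}{n-1},\qquad \delta^E=\frac{n-O^*}{n-1},\qquad \delta^E-d^E=\frac{A^*-O^*}{n-1}.\tag{1}$$

**Example 2.1.** *Let $n=k=2$. Let $F_1$ put both objects in the same cluster, and let $\nu_x=(\frac12,\frac12)$ for both. Then $A^*=3/2$ and $O^*=1$, so $d^E=1/2$ and $\delta^E=1$.*

Theorem 4.5 of [7], stated there without proof, asserts that $\delta_0^E\le d_0^E\le\delta_1^E$. For fuzzy clusterings, this would make the error zero. Example 2.1 shows that the first inequality fails, and we do not use that theorem.

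### 2.3. Related Work

The measure $\delta^E$ builds on the fuzzy partition distances of Zhou et al. [14] and Anderson et al. [1]. Bounding a transport distance by a matching of components is also used for Gaussian mixtures [9]. The NP-hardness results in [6, 7] concern rough clusterings, for which the measures optimize over sets of compatible hard clusterings.

Taşkesen et al. [13] proved that optimal transport between a product distribution and a two-point distribution is #P-hard. Their reduction requires exponentially small error, and they give a pseudo-polynomial approximation algorithm for that problem. Similarly, the total variation distance between product distributions is #P-hard to compute [4], but has a fully polynomial randomized approximation scheme [10]. Recently, Liu et al. [12] gave an approximation scheme for the least Rand distance between hard clusterings of prescribed sizes, another NP-hard coupling problem. By contrast, our problem is NP-hard even with constant additive error, as follows by taking $n=2k$ in Theorem 4.1.

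Our proofs use several standard tools: exponential bounds for maxima [5], the fourth moment method [2], and alternating cycles as binary switches, as in the reduction to three-dimensional matching [11]. To our knowledge, the error estimates and the reduction below are new.

## 3. Approximation Error of the Bounding Algorithm

In this section, we first bound the error from above (Section 3.1). We then construct clusterings that attain the bound up to a constant (Section 3.2).

### 3.1. An Upper Bound

The difficulty is that a coupling may correlate all the objects, so the counts $n_{ab}$ need not be concentrated. We dominate each count by two terms, each of which depends on one clustering only.

**Theorem 3.1.** *For any two fuzzy clusterings,*
$$0\le\delta^E-d^E\le\frac{4\sqrt{kn\ln(e\rho)}}{n-1}.$$

*Proof.* Let $\tau$ attain $O^*$. Independently for each $x$, use a maximal coupling of $\tau(C_1(x))$ and $C_2(x)$. These labels then agree with probability $\sum_a\min\{\mu_x(a),\nu_x(\tau(a))\}$. Hence $A^*\ge O^*$.

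For the other inequality, let $\ell=\ln(e\rho)\ge1$. By Eq (1), we must show that $A^*-O^*\le4\sqrt{kn\ell}$. As $A^*\le n$, we may assume that $k\ell/n\le3/8$. Fix any coupling, and let
$$U_{ab}=|\{x:\mu_x(a)\le\nu_x(b),\ C_1(x)=a\}|,\qquad V_{ab}=|\{x:\mu_x(a)>\nu_x(b),\ C_2(x)=b\}|.$$
Then $n_{ab}\le U_{ab}+V_{ab}$ and $\mathbb EU_{ab}+\mathbb EV_{ab}=o_{ab}$. Setting $W_{ab}=U_{ab}+V_{ab}-o_{ab}$ and $M_a=\max_bW_{ab}$, we get
$$A(C_1,C_2)\le O^*+\sum_aM_a.\tag{2}$$

Let $\phi(z)=e^z-1-z\ge0$. If $Y$ is a sum of independent Bernoulli variables and $0\le z\le1$, then
$$\mathbb Ee^{z(Y-\mathbb EY)}\le e^{\phi(z)\mathbb EY}\le e^{\frac34z^2\mathbb EY}.$$
Both $U_{ab}$ and $V_{ab}$ are such sums. Put $\theta=k\ell/n$ and $\lambda=\sqrt{2\theta/3}\le1/2$. The Cauchy–Schwarz inequality, together with the above bound at $z=2\lambda$, gives $\mathbb Ee^{\lambda W_{ab}}\le e^{\theta o_{ab}}$.

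Let $\sigma_a=\sum_x\mu_x(a)$. Since $\mathbb EW_{ab}=0$ and $o_{ab}\le\sigma_a$,
$$\mathbb E\phi(\lambda W_{ab})\le e^{\theta o_{ab}}-1\le\theta o_{ab}\,e^{\theta\sigma_a}.$$
For every real $z$ we have $e^z\ge 2z$, that is, $e^z\le2+2\phi(z)$. Therefore, by Jensen's inequality,
$$e^{\lambda\mathbb EM_a}\le 2+2\sum_b\mathbb E\phi(\lambda W_{ab})\le2e^{\theta\sigma_a}\Big(1+\theta\sum_bo_{ab}\Big).$$
We take logarithms and sum over $a$. By concavity of the logarithm,
$$\lambda\sum_a\mathbb EM_a\le\theta n+k\ln2+k\ln\Big(1+\frac{\theta\rho n}k\Big)=k\big(\ell+\ln2+\ln(1+\rho\ell)\big)\le3k\ell.$$
The last step uses $\ln2+\ln(1+\rho\ell)\le1+\ln\rho+\ln(1+\ell)\le2\ell$. Thus $\sum_a\mathbb EM_a\le\sqrt{27/2}\,\sqrt{kn\ell}$, and the result follows from Eq (2). □

The bounding algorithm can therefore return, at no extra asymptotic cost, an interval that certainly contains $d^E$. For instance, with $n=10{,}000$, $k=3$ and a hard ground truth, this interval has length less than $0.07$.

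### 3.2. Worst-case Clusterings

The measure $\delta^E$ uses one matching of the clusters, whereas $d^E$ may use a different matching for each realization. To exploit this freedom, we arrange the clusters in a grid and rematch them along one direction at a time.

**Definition 3.1.** *Let $q\ge2$ and $r\ge1$ be integers with $q^r\le k$, and let $B=\lfloor k/q^r\rfloor$. Let $\Omega_1=\Omega_2$ consist of $B$ disjoint copies of $\mathbb Z_q^r$, called* blocks*, and of $k-Bq^r$ unused clusters.*

*Give each object $x$ a block, a* direction *$j(x)\in\{1,\dots,r\}$ and an arbitrary* target *$t_x\in\mathbb Z_q$. Objects with the same block and direction form a* group*, and we require the sizes of the $Br$ groups to differ by at most one.*

*Let $\nu_x$ be uniform on the block of $x$, and let $\mu_x$ be uniform on the clusters $a$ of that block with $a_{j(x)}=t_x$. We call $(F_1,F_2)$ a* grid pair.

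Since $Bq^r\ge k/2$, the size $s$ of any group satisfies
$$s-1\le\frac n{Br}\le\frac{2nq^r}{rk}.\tag{3}$$

**Lemma 3.1.** *A grid pair has $\rho=q^{r-1}$, $O^*=n/q$ and $A^*\ge n-qn^2/(rk)$. If $q=2$, then also*
$$A^*-O^*\ge\frac n{2\sqrt{1+12n/(rk)}}.\tag{4}$$

*Proof.* Each object contributes $q^{-r}$ to exactly $q^{r-1}q^r$ entries of the overlap matrix, so $\rho=q^{r-1}$. These entries lie in $q^{r-1}$ rows. Hence the object contributes at most $1/q$ to any matching, with equality for the identity, and $O^*=n/q$.

Let $F^{(j)}$ be the fuzzy clustering that uses $\mu_x$ when $j(x)\le j$ and $\nu_x$ otherwise. Thus $F^{(0)}=F_2$ and $F^{(r)}=F_1$. We transform a sample $C$ of $F^{(j-1)}$ into a sample $C'$ of $F^{(j)}$.

A *$j$-line* is a set of $q$ clusters of one block that differ only in coordinate $j$. The *offset* of an object $x$ of direction $j$ is $C(x)_j-t_x$. On each $j$-line, select a most frequent offset $z$ among the objects of direction $j$ placed on that line, breaking ties by a fixed rule. Let $\pi$ be the permutation of the clusters that, on each $j$-line, subtracts the selected $z$ from coordinate $j$. Define $C'$ as follows:

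- if $j(x)\ne j$, then $C'(x)=\pi(C(x))$;
- if $j(x)=j$, then $C'(x)$ is $C(x)$ with coordinate $j$ replaced by $t_x$.

The new labels of the objects of direction $j$ are independent, with distributions $\mu_x$. The permutation $\pi$ depends only on the old labels of these objects. Every other object has a membership function that is constant on each $j$-line, and hence invariant under $\pi$. Conditionally on the labels of direction $j$, the other labels thus remain independent, with unchanged distributions. Therefore $C'$ is a sample of $F^{(j)}$.

The clusterings $C'$ and $\pi\circ C$ differ only on the objects of direction $j$ whose offset was not selected. We call these objects *moved*. Performing the $r$ steps in succession gives a coupling of $F_1$ and $F_2$. By the triangle inequality, $n-A^*$ is at most the expected total number of moved objects.

Consider a group of size $s$ and direction $j$. At step $j$, its objects are independent and uniform on their block. A line holding $y$ of them has at most $\binom y2$ moved objects. Hence the group has at most $\binom s2q^{1-r}$ moved objects in expectation. Summing over the groups and using Eq (3) gives $n-A^*\le qn^2/(rk)$.

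Now let $q=2$, and put $p=2^{1-r}$, so that a block has $1/p$ lines in each direction. On a given line, let $Z$ be the number of objects of the group with offset $0$ minus the number with offset $1$. If the line holds $y$ objects of the group, then $(y-|Z|)/2$ are moved. The variable $Z$ is a sum of $s$ independent symmetric variables in $\{0,\pm1\}$, each non-zero with probability $p$. Thus $\mathbb EZ^2=sp$ and $\mathbb EZ^4=sp+3s(s-1)p^2$. For $s\ge1$, Hölder's inequality and Eq (3) give
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}=\frac{sp}{\sqrt{1+3(s-1)p}}\ge\frac{sp}{\sqrt{1+12n/(rk)}}.$$
Summing over the $1/p$ lines of each group, and then over the groups, proves Eq (4). □

For $1\le D\le k$, let $\mathcal E(n,k,D)$ be the supremum of $\delta^E-d^E$ over all pairs of fuzzy clusterings of $n$ objects into $k$ clusters with $\rho\le D$.

**Theorem 3.2.** *For all $n,k\ge2$ and $1\le D\le k$,*
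$$\frac1{13}\min\Big\{1,\sqrt{\tfrac{k\ln(eD)}n}\Big\}\le\mathcal E(n,k,D)\le8\min\Big\{1,\sqrt{\tfrac{k\ln(eD)}n}\Big\}.$$
*For $D=1$, the lower bound is attained with a hard ground truth. Furthermore, as $n\to\infty$:*

- *if $n/(k\ln k)\to\infty$, then $\mathcal E(n,k,k)\to0$;*
- *if $n/(k\ln k)\to0$, then $\mathcal E(n,k,k)\to1$.*

*Proof.* The upper bound and the first limit follow from Theorem 3.1 and from $\delta^E-d^E\le n/(n-1)\le2$.

For the lower bound, take a grid pair with $q=2$ and with the largest $r$ such that $2^{r-1}\le D$ and $2^r\le k$. It has $\rho\le D$, and $F_1$ is hard when $r=1$. By maximality, $2^{r+1}>D$, so $\ln(eD)\le1+(r+1)\ln2\le3r$. By Eqs (1) and (4),
$$\delta^E-d^E\ge\frac1{2\sqrt{1+36n/(k\ln(eD))}}.$$
The claim follows because $2\sqrt{37}<13$.

For the second limit, fix $q$ and let $r=\lfloor\log_qk\rfloor$. Lemma 3.1 gives $(A^*-O^*)/n\ge1-1/q-qn/(rk)$, and the last term tends to $0$. Since $q$ is arbitrary and the error is at most $n/(n-1)$, the limit is $1$. □

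The logarithmic factor cannot be avoided by processing the same matrix in a different way.

**Proposition 3.1.** *Let $k=2^r$, and let $n\ge rk$ be a multiple of $2r$. Consider any estimate of $d^E$ that depends only on the overlap matrix and on the cost matrix $\big(\sum_x|\mu_x(a)-\nu_x(b)|\big)_{a,b}$. On some pair of fuzzy clusterings, its error is at least $\frac14(\sqrt{r/13}-1)\sqrt{k/n}$.*

*Proof.* Take the grid pair $(F_1,F_2)$ with $q=2$ in which half of each group has each target. Define $F_1'$ in the same way as $F_1$, with the same targets, but giving all objects direction $1$. For both $(F_1,F_2)$ and $(F_1',F_2)$, all overlaps equal $n/(2k)$ and all costs equal $n/k$. The two pairs thus receive the same estimate.

By Eq (4), $A^*(F_1,F_2)\ge n/2+\frac12\sqrt{rkn/13}$. On the other hand, each cluster of a sample of $F_1'$ contains objects of only one target. Let $T_{bz}$ count the objects with target $z$ and $C_2(x)=b$. Then
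$$A^*(F_1',F_2)\le\sum_b\mathbb E\max\{T_{b0},T_{b1}\}=\frac n2+\frac12\sum_b\mathbb E|T_{b0}-T_{b1}|\le\frac n2+\frac12\sqrt{kn},$$
since $T_{b0}-T_{b1}$ has mean $0$ and variance at most $n/k$. By Eq (1), the two distances differ by at least twice the claimed error. □

## 4. Hardness of Approximation

The previous section concerns one algorithm. We now show that an error of order $\sqrt{k/n}$ cannot be avoided by any polynomial-time algorithm, unless P = NP.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $n(k)$ be an integer-valued function, computable in time polynomial in $k$, with $2k\le n(k)\le k^{O(1)}$. For fuzzy clusterings of $n=n(k)$ objects into $k$ clusters, it is NP-hard to approximate $d^E$ within additive error $c\sqrt{k/n}$.*

*This holds even if all memberships lie in $\{0,\frac13,\frac12,\frac23,1\}$, and each object has at most three non-zero memberships in $F_1$ and at most two in $F_2$. In particular, it holds when $\rho\le2$.*

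Let $\mathrm{is}(G)$ denote the size of a largest independent set of a graph $G$. We use the following result of Berman and Karpinski [3]. There is a constant $\eta_0>0$ such that, given a graph $G$ with $N$ vertices and maximum degree at most $3$, and a number $y$, it is NP-hard to distinguish $\mathrm{is}(G)\le y$ from $\mathrm{is}(G)\ge y+\eta_0N$.

We may assume that $G$ is 3-regular. Indeed, for each missing edge at a vertex, we can take a new copy of $K_4$ with one edge subdivided, and join the vertex to the subdividing vertex. Each copy increases $\mathrm{is}(G)$ by exactly $2$, and $N$ grows by a factor of at most $16$. Consequently, for some $\eta\in(0,1)$, it is NP-hard to estimate $\mathrm{is}(G)$ within $\eta N$ on 3-regular graphs.

The reduction gives each vertex a switch. Switching a vertex on yields a gain, provided that certain fluctuations of $C_1$ and $C_2$ have the same signs. For adjacent vertices, no coupling can align all these signs. We quantify this conflict in Section 4.1, describe the clusterings in Section 4.2, and complete the proof in Section 4.3.

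### 4.1. A Conflict between Couplings

Let $(U,U',U'')$ be multinomial with $3m$ trials and equal probabilities. Let $V$ and $V'$ be $\mathrm{Bin}(3m,\frac13)$ variables, independent of each other. Subtracting $m$ from $U,U',V,V'$ gives centered variables $u,u',v,v'$, which all have the same distribution, with variance $2m/3$. Put
$$g=\mathbb E|u|=2\,\mathbb Eu^+\le\sqrt m.$$
For $t>0$, define
$$J=t\sqrt m\,\big(\mathbb 1_{v,v'\ge t\sqrt m}-\mathbb 1_{u,u'>-t\sqrt m}\big).$$

**Lemma 4.1.** *For every $t>0$ and all values of $u,u',v,v'$,*
$$(u+v)^++(u'+v')^+\le u^++v^++u'^++v'^+-J.\tag{5}$$
*Moreover, there are a rational $t\in(0,1]$ and an integer $m_1$ such that, with $\kappa=t/15$, we have $\mathbb EJ\ge\kappa\sqrt m$ for all $m\ge m_1$. This holds whatever the dependence between $(u,u')$ and $(v,v')$.*

*Proof.* If $J\le0$, Eq (5) follows from the subadditivity of $z\mapsto z^+$. If $J>0$, then $v,v'\ge t\sqrt m$ and, by symmetry, we may assume $u\le-t\sqrt m$. Then $(u+v)^+\le v-t\sqrt m=u^++v^+-J$, and subadditivity bounds the other term.

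By the central limit theorem, $(U-m,U'-m,U''-m)/\sqrt m$ converges in distribution to an exchangeable centered Gaussian vector whose coordinates sum to zero. Its six possible sign patterns are equally likely, by permutation and sign symmetry. Its first two coordinates are therefore both positive with probability $1/6$. For the limit of $(v,v')/\sqrt m$, which has independent coordinates, this probability is $1/4$. Hence
$$\lim_{t\to0}\lim_{m\to\infty}\Big(Pr(v,v'\ge t\sqrt m)-Pr(u,u'>-t\sqrt m)\Big)=\frac1{12}>\frac1{15}.$$
It suffices to fix a small rational $t$, and then a large $m_1$. □

From now on, $t$, $\kappa$ and $m_1$ are fixed as in Lemma 4.1. We also fix two integers
$$R\ge\Big(\frac{14}{\kappa\eta}\Big)^2,\qquad m_0=\max\{m_1,R\}.\tag{6}$$
All of these are absolute constants. For $m\ge m_0$, let
$$h=\lceil g-\kappa\sqrt m/3\rceil,\qquad\beta=g-h.$$
Taking expectations in Eq (5) shows that $2g\ge\kappa\sqrt m$. Also, $\kappa\sqrt m\ge12$ by Eq (6). It follows that
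$$0\le h\le m,\qquad\frac{\kappa\sqrt m}4\le\beta\le\frac{\kappa\sqrt m}3.\tag{7}$$
The numbers $g$, $h$ and $\beta$ are rational, and can be computed in time polynomial in $m$.

### 4.2. The Construction

Let $G$ be a 3-regular graph with $N$ vertices, let $m\ge m_0$, and put $L=40Rm$.

*Clusters.* Each vertex has $3R$ *ports*, arranged in a cycle, and $i^+$ denotes the successor of port $i$. For each edge of $G$, we pair $R$ ports of one endpoint with $R$ ports of the other, so that every port $i$ has exactly one *partner* $\bar i$.

Port $i$ has clusters $a_i,a_i'\in\Omega_1$ and $b_i,b_i'\in\Omega_2$. There are two further clusters, $a_*\in\Omega_1$ and $b_*\in\Omega_2$. Each clustering thus has $k_0=6RN+1$ clusters. The *admissible* cells are $(a_*,b_*)$ and, for each port $i$,
$$(a_i,b_i),\quad(a_i,b_i'),\quad(a_i',b_i),\quad(a_i',b_i'),\quad(a_i,b_{i^+}).$$

*Objects.* There are three kinds of objects.

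- *Fixed objects* have a certain label in both clusterings. We place $L$ of them in each admissible cell. For each port $i$, we add $2m$ more in $(a_i,b_i')$ and $2m+h$ more in $(a_i,b_{i^+})$.
- Each port $i$ has $3m$ *private objects*, with $\mu_x(a_i)=1$, $\nu_x(b_i)=\frac13$ and $\nu_x(b_*)=\frac23$.
- Each pair $\{i,\bar i\}$ has $3m$ *shared objects*, with $\mu_x$ uniform on $\{a_i,a_{\bar i},a_*\}$ and $\nu_x$ uniform on $\{b_i,b_{\bar i}\}$.

The total number of objects is
$$n_0=(15RN+1)L+3RN(7m+h)+\tfrac92RNm\le700R^2Nm.\tag{8}$$

Given a realization $(C_1,C_2)$, let $U_i$ count the shared objects that $C_1$ assigns to $a_i$. Let $V_i$ count the private objects that $C_2$ assigns to $b_i$. Put $u_i=U_i-m$, $v_i=V_i-m$ and $H_i=n_{a_ib_i}-L$. Then
$$H_i-2m\le u_i+v_i.\tag{9}$$
The pairs $(u_i,u_{\bar i})$ and $(v_i,v_{\bar i})$ have the distributions of $(u,u')$ and $(v,v')$ in Section 4.1.

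For a set $S$ of vertices, let $P(S)$ be the set of their ports, and define
$$f_S=\sum_{i\in P(S)}\big((H_i-2m)^+-h\big),\qquad K=k_0L+3RN(2m+h).$$

**Lemma 4.2.** *For every realization, $A(C_1,C_2)=K+\max_Sf_S$.*

*Proof.* An admissible cell contains between $L$ and $L+6m$ objects, and any other cell contains at most $6m$. Call *unit* either the set of clusters of one vertex or the set $\{a_*,b_*\}$. A unit has $p\le6R$ rows and as many columns. It has a perfect matching of admissible cells, and no admissible cell joins two units.

Suppose that a bijection $\tau$ uses a non-admissible cell in some row of a unit. The rows of that unit then collect at most $(p-1)L+6mp<pL$ objects. Units in which this does not happen are matched within themselves. We can therefore rematch all the offending units simultaneously, each within itself and admissibly, and this increases the total. Hence an optimal $\tau$ uses only admissible cells.

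Now consider one vertex. If $\tau(a_i)=b_{i^+}$, then $a'_{i^+}$ must be matched to $b'_{i^+}$, and so $a_{i^+}$ must be matched to the $b$-cluster of the next port. Thus, either all the cells $(a_i,b_{i^+})$ of the vertex are used, or none is.

In the first case, each port collects $2L+2m+h$ objects. In the second case, each port independently uses one of its two internal matchings, which collect $2L+H_i$ and $2L+2m$ objects. The better one collects $2L+2m+(H_i-2m)^+$. The formula follows by letting $S$ be the set of vertices in the second case, and adding $L$ for the cell $(a_*,b_*)$. □

### 4.3. Analysis of the Reduction

We next show that the optimal coupling determines $\mathrm{is}(G)$ up to a small error.

**Lemma 4.3.** *The constructed clusterings satisfy*
$$-3RN\le A^*-K-3R\beta\,\mathrm{is}(G)\le5N\sqrt{Rm}.$$

*Proof.* We begin with the lower bound. Let $S$ be a largest independent set. Each pair of partners has at most one port in $P(S)$. We define a coupling independently for each pair, on its shared objects and on the private objects of its two ports. If neither port is in $P(S)$, we draw $C_1$ and $C_2$ independently on these objects.

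Otherwise, let $i\in P(S)$. We draw, independently:

- a uniform ordering of the shared objects;
- a uniform ordering of the private objects of $i$;
- a multinomial vector $(U_i,U_{\bar i},U_*)$ with $3m$ trials and equal probabilities;
- a variable $T\sim\mathrm{Bin}(3m,\frac12)$.

In $C_1$, the first $U_i$ shared objects go to $a_i$, the next $U_{\bar i}$ to $a_{\bar i}$, and the rest to $a_*$. In $C_2$, the first $T$ shared objects go to $b_i$ and the rest to $b_{\bar i}$. Also in $C_2$, the first $U_i$ private objects of $i$ go to $b_i$ and the rest to $b_*$. The private objects of $\bar i$ are labeled independently of all this.

In $C_2$, the shared and the private labels are functions of independent variables, and each family has the required distribution. Both marginals are therefore correct. Moreover,
$$H_i=U_i+\min\{U_i,T\}=2U_i-(U_i-T)^+.$$
Using $z^+\le(z+m/2)^2/(2m)$ and $\mathbb E(U_i-T)=-m/2$, we find
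$$\mathbb E(U_i-T)^+\le\frac{2m/3+3m/4}{2m}<1.$$
Consequently, $\mathbb E(H_i-2m)^+\ge2\,\mathbb Eu_i^+-1=g-1$. Thus $\mathbb Ef_S\ge3R|S|(\beta-1)$, and the lower bound follows from Lemma 4.2.

For the upper bound, fix any coupling. For a vertex $w$, let $Y_w$ be the sum of $u_i^++v_i^+$ over its ports. For an edge $e$, let $Z_e$ be the sum, over its $R$ pairs of partners, of the variable $J$ formed from $(u_i,u_{\bar i},v_i,v_{\bar i})$. By Lemma 4.1 and Eq (7),
$$\mathbb EY_w=3Rg,\qquad\mathbb EZ_e\ge R\kappa\sqrt m\ge3R\beta.$$

Let $E(S)$ be the set of edges with both endpoints in $S$. We apply Eq (9) to each port of $P(S)$, then Eq (5) to the pairs belonging to $E(S)$, and subadditivity to the remaining ports. For all $S$ simultaneously,
$$\begin{aligned}f_S&\le\sum_{w\in S}(Y_w-3Rh)-\sum_{e\in E(S)}Z_e\\&\le3R\beta\big(|S|-|E(S)|\big)+\sum_w|Y_w-\mathbb EY_w|+\sum_e|Z_e-\mathbb EZ_e|,\end{aligned}\tag{10}$$
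where the last two sums run over the whole graph. Deleting one endpoint of each edge of $E(S)$ leaves an independent set, so $|S|-|E(S)|\le\mathrm{is}(G)$.

It remains to bound the deviations. The variable $Y_w$ is the sum of a function of $C_1$ and a function of $C_2$. Each of these is a sum of $3R$ independent terms of variance at most $2m/3$, because different ports of $w$ involve disjoint sets of objects. Hence $\mathbb E|Y_w-\mathbb EY_w|\le2\sqrt{2Rm}$.

Similarly, $Z_e$ is the difference of a function of $C_2$ and a function of $C_1$, each a sum of $R$ independent terms of variance at most $m/4$. Hence $\mathbb E|Z_e-\mathbb EZ_e|\le\sqrt{Rm}$. Neither estimate requires any independence between $C_1$ and $C_2$.

There are $N$ vertices and $3N/2$ edges, and $2\sqrt2+3/2<5$. Taking the maximum over $S$ in Eq (10), and then the expectation, completes the proof. □

*Proof of Theorem 4.1.* Let $\Gamma=1400R^2$. Given a 3-regular graph $G$ with $N$ vertices, set
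$$k=\Gamma m_0N,\qquad n=n(k),\qquad m=\Big\lfloor\frac n{\Gamma N}\Big\rfloor\ge m_0.$$
We build the clusterings of Section 4.2, and continue to write $A^*$ for their optimal expected agreement. We have $k_0<k$ and, by Eq (8), $n_0\le n/2$.

We add $k-k_0$ new clusters to both clusterings, and distribute $n-n_0$ new fixed objects among them, identically in both. The contingency table becomes block diagonal, so the agreement of every realization increases by exactly $n-n_0$. The resulting instance has the required size and memberships, and is constructed in time polynomial in $N$.

By Lemma 4.3, Eq (7) and Eq (6),
$$\Big|\frac{A^*-K}{3R\beta}-\mathrm{is}(G)\Big|\le N\max\Big\{\frac4{\kappa\sqrt m},\frac{20}{3\kappa\sqrt R}\Big\}\le\frac{\eta N}2.\tag{11}$$

By Eq (1), an estimate of $d^E$ within $c\sqrt{k/n}$ yields an estimate of $A^*$ within $c\sqrt{kn}$. Since $n\le2\Gamma Nm$, this error is at most $c\,\Gamma N\sqrt{2m_0m}$. We choose the absolute constant
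$$c=\frac{3R\kappa\eta}{8\Gamma\sqrt{2m_0}}.$$
As $3R\beta\ge\frac34R\kappa\sqrt m$, replacing $A^*$ by its estimate in Eq (11) adds at most $\eta N/2$. We thus obtain $\mathrm{is}(G)$ within $\eta N$, which is NP-hard. □

Combining the two sections shows how far the bounding algorithm can be improved.

**Corollary 4.1.** *Assume P ≠ NP. Let $n=n(k)$ be as in Theorem 4.1, and let $2\le D=D(k)\le k$. For every deterministic polynomial-time algorithm, there are infinitely many $k$ for which its worst-case additive error on pairs with $\rho\le D$ is at least*
$$\frac c{8\sqrt{\ln(eD)}}\;\mathcal E(n,k,D).$$

*Proof.* By Theorem 3.2, the displayed quantity is at most $c\sqrt{k/n}$. An algorithm with smaller error for all but finitely many $k$ would contradict Theorem 4.1. □

**Remark.** *Theorem 4.1 cannot be extended to a hard ground truth, unless NP ⊆ BPP. In that case the coupling is unique, and averaging $d_\pi$ over $O(\epsilon^{-2})$ samples estimates $d^E$ within $\epsilon$ with high probability. Thus, allowing two possible clusters per object in $F_2$, instead of one, is already enough to make the problem hard.*

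## 5. Illustrative Examples

For fixed $k$, Theorem 3.1 shows that the error vanishes as $n$ grows. The following examples, which use the general definitions of [7], show that this depends both on the type of clustering and on the base distance.

**Example 5.1.** *Consider rough clusterings and the partition distance. Let $k=2$, let $R_1$ put all objects in one cluster, and let $R_2$ allow both clusters for every object. Then*
$$\delta_\alpha^E=\frac{\alpha n}{n-1},\qquad d_\alpha^E=\frac{\alpha\lfloor n/2\rfloor}{n-1},$$
*so the error is at least $\alpha/2$.*

*For $\alpha=0$, let $k=4$ and let $6$ divide $n$. Let $R_1(x)=\{\omega_1,\omega_2\}$ for all $x$, and let $R_2(x)$ equal each of the six pairs of clusters for $n/6$ objects. No object certainly belongs to any cluster, so $\delta_0^E=0$. However, any matching sends $\{\omega_1,\omega_2\}$ to one pair, and misses all the objects assigned to the complementary pair. Hence $d_0^E\ge1/6$.*

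**Example 5.2.** *Consider fuzzy clusterings and the Rand index. Let $\mu_x=(\frac12,\frac12,0)$ and $\nu_x=(\frac23,\frac16,\frac16)$ for all $x$. In both clusterings, two distinct objects share a cluster with probability $1/2$. The pairwise bound of [7, Section 4.2] therefore gives $\mathsf{Rand}_\alpha=1$.*

*With probability tending to one, $C_2$ has a cluster of size $(\frac23+o(1))n$, while both clusters of $C_1$ have size $(\frac12+o(1))n$. Under any coupling, $C_1$ then separates at least $(\frac1{12}-o(1))n^2$ pairs of that cluster. The transport-based Rand distance is thus at least $1/6-o(1)$.*

## 6. Conclusion

In this article, we determined the worst-case error of the bounding algorithm of [7] for the partition distance between fuzzy clusterings, up to absolute constants. We also proved a computational lower bound that matches it when the overlap number is bounded. Table 1 collects these results.

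Table 1: Worst-case additive error for fuzzy clusterings. The last column assumes the regimes of Theorem 4.1.

| Class of pairs | Error of $\delta^E$ | Polynomial-time algorithms |
|---|---|---|
| Hard ground truth | $\Theta(\min\{1,\sqrt{k/n}\})$ | Any inverse polynomial error, by random sampling |
| $\rho\le D$, with $D\ge2$ fixed | $\Theta(\min\{1,\sqrt{k/n}\})$ | Error $c\sqrt{k/n}$ is NP-hard |
| Unrestricted | $\Theta(\min\{1,\sqrt{k\ln k/n}\})$ | Error $c\sqrt{k/n}$ is NP-hard |

The following problems remain open:

- For unrestricted overlap, the upper and lower bounds for polynomial-time algorithms differ by a factor $O(\sqrt{\ln k})$. By Proposition 3.1, an algorithm that removes it must use more than the overlap and cost matrices.
- Our reduction requires $k\ge n^{\Omega(1)}$. It does not decide whether error $o(n^{-1/2})$ can be achieved in polynomial time when $k$ is fixed.
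- The constant $c$ in Theorem 4.1 is very small, and we made no attempt to optimize it. Its best value would indicate how much can be gained at practical sample sizes.
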